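# The Effective Number of Relations in Knowledge Graph Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational encoders keep separate weight matrices for every relation and layer. We ask what this freedom costs in generalization on a given knowledge graph. For the ReED framework of Lee, Hwang and Whang, the known bound contains a sum over relations raised to the power of the depth, times the square root of the number of relations and of the width. We show that, for a fixed message-passing graph and a coordinatewise activation, the cost is governed by one computable graph parameter $\nu$, the *effective number of relations*. If $\mathcal R_0$ is the set of predicted relations, $B$ bounds the scores and $\gamma$ is the margin, the generalization error with $m$ training triplets is at most $(B/\gamma)\sqrt{(|\mathcal R_0|+\nu)/m}$, up to logarithms and a polynomial in the depth. The underlying Rademacher bound is tight, up to the same factors, on every graph with mean aggregation. This determines how much parameter sharing in the encoder can save. We also show, using locally decodable codes, that a two-layer encoder can overfit through relations that no prediction uses more than slightly.

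## 1. Introduction

A knowledge graph stores facts as triplets such as (`Aspirin`, `Treats`, `Headache`). Completion methods score candidate triplets using learned representations of entities and relations. In R-GCN [2] and its successors, these representations come from message passing, and a message is transformed by a matrix that depends on its relation. A graph may have hundreds of relations, so these matrices are often tied or decomposed to limit overfitting [2, 3].

Lee, Hwang and Whang [1] placed at least fifteen such models in one framework, ReED, and proved PAC-Bayesian margin bounds for it under Frobenius norm constraints. Relations enter those bounds twice. The number of learnable matrices is multiplied by the width $d$, and each layer contributes a factor $1+\sum_r k_r$, where $k_r$ is the largest row sum of the diffusion matrix of relation $r$. Even with mean aggregation, this factor can be $1+|\mathcal R|$.

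This suggests a question: *how many of its relations does a given knowledge graph make the learner pay for?* The answer should depend on the graph. If each entity receives messages through a single relation, the matrices of different relations can fit different parts of the data independently. If each entity averages over all relations, they cannot.

Width-free bounds for ordinary networks [5, 6, 7] do not settle the question. They allow one matrix per layer, and stacking the relation matrices into one multiplies the Frobenius norm by $\sqrt{|\mathcal R|}$ at every layer. Our contributions are as follows.

- We define the effective number of relations $\nu\in[1,|\mathcal R|]$ by a concave maximization over distributions on entities.
- We prove bounds for both ReED decoders in which $\nu$ is added to the number of predicted relations. The width enters only through logarithms, and the factor $(1+\sum_rk_r)^L$ becomes $2^L$ under mean aggregation.
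- We prove a matching Rademacher lower bound on every graph with mean aggregation, and a matching lower bound for the margin loss on a family of graphs.
- We show that two natural strengthenings are false. Relation shares cannot be averaged over the receptive field of a prediction, and the activation cannot be an arbitrary Lipschitz map.

## 2. Triplet Classification on a Fixed Knowledge Graph

Let $\mathcal V$ be the set of entities, $\mathcal R$ the set of relations, and $\mathcal R_0\subseteq\mathcal R$ the nonempty set of relations to be predicted. In drug repurposing, for instance, $\mathcal R_0$ may be a single relation. Each triplet $e$ in a finite set $\mathcal E\subseteq\mathcal V\times\mathcal R_0\times\mathcal V$ has a label $y_e\in\{0,1\}$. The training set $\widehat{\mathcal E}$ is a uniformly random $m$-element subset of $\mathcal E$.

A classifier with parameters $w$ gives a score $f_w(e)[j]$ to each label $j$. Put $F_w(e)=f_w(e)[1]-f_w(e)[0]$. As in [1], the margin loss on $\mathcal Z\subseteq\mathcal E$ is

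$$\mathcal L_{\gamma,\mathcal Z}(w)=\frac1{|\mathcal Z|}\sum_{e\in\mathcal Z}\mathbf 1\big[(2y_e-1)F_w(e)\le\gamma\big],$$

and the generalization error is $\mathcal L_{0,\mathcal E}(w)-\mathcal L_{\gamma,\widehat{\mathcal E}}(w)$.

**Notation.** Vectors are rows, $\mathbf e_j$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean norm. The $\sigma_i$ are independent uniform signs. The letter $C$ denotes absolute constants.

## 3. ReED and the Effective Number of Relations

### 3.1. Encoder and Decoders

We take the two inner activations of ReED to be the identity, as they are in all the instances and experiments of [1].

**Definition 3.1 (ReED [1]).** Given diffusion matrices $S_r\in\mathbb R^{\mathcal V\times\mathcal V}$ and features $H^{(0)}=X_{\rm ent}$, $R^{(0)}=X_{\rm rel}$, the encoder computes, for $l=1,\dots,L$,

$$H^{(l)}_v=\phi\Big(H^{(l-1)}_vW_0^{(l)}+\sum_{r,u}S_r[v,u]\big(H^{(l-1)}_uW_r^{(l)}+R^{(l-1)}_rU_r^{(l)}\big)\Big),\qquad R^{(l)}_r=R^{(l-1)}_rU_0^{(l)}.$$

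The translational distance (TD) and semantic matching (SM) decoders are

$$f_w(h,r,t)[j]=\begin{cases}-\big\|H^{(L)}_h\overline W_r^{\langle j\rangle}+R^{(L)}_r\overline U_r^{\langle j\rangle}-H^{(L)}_tV_r^{\langle j\rangle}\big\|&\text{(TD)},\\[2pt] H^{(L)}_h\,\overline U_r^{\langle j\rangle}\,(H^{(L)}_t)^\top&\text{(SM)}.\end{cases}$$

Throughout, $L\ge1$, all dimensions are at most $d$, and $w$ ranges over the parameters in which every learnable matrix has Frobenius norm at most $s$. Let $x,x'>0$ bound the norms of the rows of $X_{\rm ent}$ and $X_{\rm rel}$. Put

$$k_r=\max_v\|S_r[v,:]\|_1,\qquad k=\max_v\sum_r\|S_r[v,:]\|_1,$$

and assume $k>0$. Define $\eta_0=x$ and $\eta_l=(1+k)\eta_{l-1}+kx'$. If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then $\|H_v^{(l)}\|\le\eta_ls^l$, so the scores are bounded in absolute value by

$$B=(2\eta_L+x')s^{L+1}\quad\text{(TD)},\qquad B=\eta_L^2s^{2L+1}\quad\text{(SM)}.$$

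### 3.2. The Effective Number of Relations

**Definition 3.2 (Effective Number of Relations).** The *share* of relation $r$ at entity $v$ is $p_{vr}=\|S_r[v,:]\|_1/k$. The effective number of relations is

$$\nu=\max_\mu\Big(\sum_{r\in\mathcal R}\sqrt{\textstyle\sum_v\mu_v\,p_{vr}^2}\Big)^2,$$

where $\mu$ ranges over probability distributions on $\mathcal V$.

The sum in parentheses is concave in $\mu$, so $\nu$ can be computed from the graph before training.

**Lemma 3.3.** We have $1\le\nu\le\sum_rk_r/k\le|\mathcal R|$. Moreover, ignoring relations with $S_r=0$, there are numbers $\lambda_r>0$ such that

$$\sum_r\lambda_r=\nu\qquad\text{and}\qquad\sum_r\frac{p_{vr}^2}{\lambda_r}\le1\quad\text{for every }v.$$

For example, with mean aggregation, $\nu=|\mathcal R|$ if every relation is the only incoming relation of some entity. If no share exceeds $1/q$, then $\nu\le|\mathcal R|/q$. If all entities have the same shares, then $\nu=1$.

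## 4. Generalization Bounds in Terms of the Effective Number

We use two assumptions.

- **A.1** The activation $\phi$ applies a 1-Lipschitz scalar function with $\phi(0)=0$ to each coordinate. ReLU, LeakyReLU and Tanh qualify.
- **A.2** The features and diffusion matrices are fixed before $\widehat{\mathcal E}$ is drawn.

A.2 holds when one set of triplets carries the messages and a separately sampled set supervises training. In [1] the diffusion matrices are built from $\widehat{\mathcal E}$ itself, and our bounds cannot extend to that case. If $\mathcal E$ is a matching of true triplets, a one-layer model of width one can then accept exactly the training triplets. This is the familiar problem of target-link inclusion [4].

### 4.1. From Rademacher Complexity to Transductive Bounds

Let $\mathfrak C$ be the smallest constant such that the Rademacher complexity of the model is always at most $\mathfrak C/\sqrt n$:

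$$\mathfrak C=\sup_{n\ge1}\ \sup_{e_1,\dots,e_n\in\mathcal V\times\mathcal R_0\times\mathcal V}\ \frac1{\sqrt n}\,\mathbb E\sup_w\sum_{i=1}^n\sigma_iF_w(e_i).$$

Repeated triplets are allowed. The following lemma is standard. Appendix A proves it, along with Lemma 3.3.

**Lemma 4.1.** Under A.2, for $\gamma>0$ and $0<\delta<1$, with probability at least $1-\delta$ every $w$ satisfies

$$\mathcal L_{0,\mathcal E}(w)\le\mathcal L_{\gamma,\widehat{\mathcal E}}(w)+\sqrt{\frac{1-m/|\mathcal E|}{m}}\Big(\frac{3\mathfrak C}\gamma+\sqrt{\ln\frac1\delta}\Big).$$

### 4.2. Upper Bounds for ReED

**Theorem 4.2 (Generalization Bound for ReED).** Assume A.1 and A.2. Put

$$\Lambda=\ln(4|\mathcal R|dL),\qquad\nu_L=\min\{|\mathcal R|,L\nu\},\qquad\mathcal K=|\mathcal R_0|\Lambda+L^2\nu_L\Lambda^3.$$

Then Lemma 4.1 applies with

$$\mathfrak C\le CB\sqrt{\mathcal K}\quad\text{(TD)},\qquad\mathfrak C\le CB\Lambda\sqrt{\mathcal K}\quad\text{(SM)}.$$

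In place of $\mathfrak C$, the proofs in [1] give a quantity of order $B'\sqrt{L^3|\mathcal R|\,d\,\Lambda}$. Here $B'$ is defined like $B$, but with $\sum_rk_r$ in place of $k$ and with spectral norms in place of row norms. Table 1 compares the two results.

**Table 1.** The TD decoder with mean aggregation and one-hot features, so that $d\ge|\mathcal V|$. Logarithms and the common factor $s^{L+1}$ are omitted.

| Result | Complexity term |
|---|---|
| Lee, Hwang and Whang [1] | $(1+\sum_rk_r)^L\sqrt{L^3\lvert\mathcal R\rvert\,d}$ |
| Theorem 4.2 | $2^L\sqrt{\lvert\mathcal R_0\rvert+L^2\min\{\lvert\mathcal R\rvert,L\nu\}}$ |
| Lower bound, Theorem 4.3 | $2^L\sqrt{\lvert\mathcal R_0\rvert+\nu}$ |

The proof removes one layer at a time. With a single matrix per layer, one can do this by passing to the single best neuron [5]. That step fails here because different relations may use different neurons.

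Instead, each vector that reads the layer samples one neuron. The incoming weights of that neuron, one vector per relation, then read the layer below. Independent sampling would multiply the number of such vectors by $|\mathcal R|$ at every layer. We correlate the samples so that, after an unbiased thinning, each relation leaves only $O(L\Lambda^2)$ vectors on average, however many there were above it. A second thinning, based on Lemma 3.3, keeps only $O(\nu_L)$ relations. Each layer increases the variance by a factor $1+O(1/L)$. Appendices B and C give the details.

### 4.3. Lower Bounds and Parameter Sharing

By the *mean setting* we mean the following conditions, in addition to A.1 and A.2:

- The $S_r$ are nonnegative and each row of $\sum_rS_r$ sums to one.
- Feature rows are unit vectors and $x=x'=1$.
- Hidden widths are at least two, and $\phi(t)=t$ for $t\ge0$.

This covers mean aggregation with one-hot features and ReLU or LeakyReLU, provided that every entity has an incoming edge.

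**Theorem 4.3 (Tightness on Every Graph).** In the mean setting, for every graph, every depth and either decoder,

$$\mathfrak C\ge\frac B{512}\sqrt{|\mathcal R_0|+\nu}.$$

The next theorem shows that the rate is also attained by the generalization error itself, including its dependence on the margin.

**Theorem 4.4 (Tightness for the Margin Loss).** Let $1\le\nu\le R$, $D\ge2$ and $L\ge1$ be integers, and let $m$ be a positive multiple of $\nu D$. There is an instance of the mean setting with $R$ relations, effective number $\nu$, $|\mathcal R_0|=1$, $d=D+1$ and $|\mathcal E|=2m$ such that, for either decoder and $\gamma=B/(32\sqrt D)$,

$$\mathbb E\sup_w\big(\mathcal L_{0,\mathcal E}(w)-\mathcal L_{\gamma,\widehat{\mathcal E}}(w)\big)\ge\frac B{256\,\gamma}\sqrt{\frac\nu m}.$$

Call the encoder *tied* if $W_r^{(l)}$ and $U_r^{(l)}$ do not depend on $r\in\mathcal R$, and write $\mathfrak C_{\rm tied}$ for the corresponding constant.

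**Corollary 4.5 (The Value of Parameter Sharing).** In the mean setting with equal relation features, up to factors polynomial in $L$ and $\Lambda$,

$$\mathfrak C\asymp B\sqrt{|\mathcal R_0|+\nu},\qquad\mathfrak C_{\rm tied}\asymp B\sqrt{|\mathcal R_0|}.$$

These three statements are proved in Appendix D. At a fixed norm bound, tying the encoder divides the worst-case sample requirement by about $1+\nu/|\mathcal R_0|$. The gain is large when few relations are predicted and entities specialize in different relations. When all relations are predicted, it is at most polynomial in $L$ and $\Lambda$, however many parameters are removed.

The bounds remain sensitive to $s$. In particular, useful embeddings of one-hot features may require $s$ to grow with the number of entities.

## 5. Two Counterexamples

Call a set of triplets *$\gamma$-shattered* if, for each of its subsets, some $w$ has $F_w>\gamma$ on the subset and $F_w\le0$ on the rest. If $M$ triplets are $\gamma$-shattered, choosing the subset $\{i:\sigma_i=1\}$ gives $\mathfrak C\ge\gamma\sqrt M/2$. Both results of this section are proved in Appendix E.

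Definition 3.2 measures shares at single entities. In a deep encoder, a prediction averages over many entities, and may use each relation only slightly even when each entity is specialized. To make this precise, consider the walk that moves from $v$ to $u$ through $r$ with probability $S_r[v,u]$. One might hope to replace $p_{vr}$ by the probability that the walk from an endpoint of the triplet uses $r$ at a given step. This fails at depth two.

**Theorem 5.1 (Averaging Does Not Dilute Relations).** Let $A\ge2$ be an integer. For arbitrarily large $|\mathcal R|$, there is an instance of the mean setting with $L=2$, ReLU, $s=1$, the TD decoder, $\mathcal R_0=\{r_0\}$ and $d\le(\log_2|\mathcal R|)^A$ that has a set of at least $(|\mathcal R|-1)^{1-1/A}$ triplets with these properties:

1. A two-step walk from either endpoint of any of the triplets uses each relation $r\ne r_0$ with probability at most $1/(|\mathcal R|-2)$.
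2. The set is $\gamma$-shattered for $\gamma=\frac12(\log_2|\mathcal R|)^{-2A}$.

By the first property, the modified effective number is at most 9. A version of Theorem 4.2 based on it would allow only polylogarithmically many of these triplets to be shattered. In the construction, the relation weights store a Reed–Muller codeword and the encoder decodes it locally.

The second result concerns A.1. The activation in [1] may be any Lipschitz map between Euclidean spaces. In that generality, the factor $\sqrt{|\mathcal R|d}$ is necessary up to a logarithm.

**Proposition 5.2 (General Activations Pay for Width).** For every $|\mathcal R|\ge1$ and $D\ge2$, there is a one-layer TD model with mean aggregation, $d\le2D$, $|\mathcal R_0|=1$, $B=7$ and a 1-Lipschitz vector activation with $\phi(0)=0$, for which

$$\mathfrak C\ge\frac14\sqrt{\frac{|\mathcal R|D}{\lceil\log_2D\rceil}}.$$

## 6. Related Work and Discussion

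The model, the losses and the sampling scheme are from Lee, Hwang and Whang [1], which is the closest work. Tang and Liu [17] prove another transductive PAC-Bayesian inequality to which the perturbation analysis of [1] can be applied. The norm-based GNN bounds in [14, 15, 16] concern a single edge type. Vasileiou, Stoll and Morris [18] treat link prediction through covering numbers of computation trees. We know of no earlier bound for relation-specific weights whose sample requirement is both nearly linear in $|\mathcal R|$ and polylogarithmic in $d$, or of a matching lower bound on every graph.

For networks with one matrix per layer, width-free bounds are due to Neyshabur, Tomioka and Srebro [6] and Golowich, Rakhlin and Shamir [5]. Magen and Shamir [7] allow general coordinatewise Lipschitz activations, and [8] combines Frobenius and operator norm constraints. Our contribution concerns the dependence on the number of matrices that share a layer.

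Several ingredients of the proof are borrowed. Contraction inside an exponential moment is from [5]. Sampling neurons and describing networks by short unbiased random codes appear in Barron and Klusowski [11] and Daniely and Granot [9, 10]. Coordinated sampling with probabilities proportional to squared entries is used for inner product sketches by Bessa et al. [13] and Daliri et al. [12]. We alternate coordinated sampling with contraction, so that only neuron indices and scalar multipliers need to be described.

Proposition 5.2 is a multi-relational version of the constructions in [10] and [7]. Theorem 5.1 uses the classical local decoder of Reed–Muller codes, which is smooth in the sense of Katz and Trevisan [19]. Briët, Dvir and Gopi [20] connected such codes to failures of uniform convergence. Our construction realizes that phenomenon inside a relational encoder.

## 7. Conclusion and Future Work

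On a fixed graph with mean aggregation, the norm-based capacity of ReED is determined, up to logarithms and a polynomial in the depth, by the number of predicted relations plus the effective number of relations. We have not determined the exact powers of $L$ and $\Lambda$, and our constants are too large for numerical certificates. It also remains open to characterize the complexity for a prescribed distribution of triplets. Theorem 5.1 shows that, from depth two on, such a characterization must account for locally decodable codes.

## A. Basic Tools and Proofs of Lemmas 3.3 and 4.1

We use two classical inequalities. Khintchine's inequality gives $\mathbb E|\sum_i\sigma_ic_i|\ge\|c\|/\sqrt2$. McDiarmid's inequality gives $\mathbb Ee^{Y-\mathbb EY}\le e^{\sum_ib_i^2/8}$ when $Y$ is a function of independent variables and changing the $i$-th one changes $Y$ by at most $b_i$.

*Random rounding* to $\Delta\mathbb Z$ moves a number to one of its two neighboring grid points without changing its mean. The variance is at most $\Delta^2/4$.

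**Lemma A.1 (Contraction).** Let $g_0,\dots,g_n$ be bounded functions of a parameter, and let $\varphi_1,\dots,\varphi_n$ be 1-Lipschitz with $\varphi_i(0)=0$. Then

$$\mathbb E\sup\exp\Big(g_0+\sum_{i\ge1}\sigma_i\varphi_i(g_i)\Big)\le\mathbb E\sup\exp\Big(g_0+\sum_{i\ge1}\sigma_ig_i\Big).$$

For $g_0=0$, the same holds with any convex increasing function in place of $\exp$.

*Proof.* The last sentence is inequality (4.20) of [21]. For the first claim, apply it with an extra term $\sigma_0(g_0+T)$ and $\varphi_0$ the identity. Multiply both sides by $2e^{-T}$ and let $T\to\infty$. ∎

**Lemma A.2 (Coordinated Sampling).** Let $q_a$, $a\in\mathcal A$, be finitely many strictly positive distributions on $[d]$. There is a coupling of $J_a\sim q_a$ such that, for every $j$ and $y\ge1$,

$$\mathbb P\big(\exists a:\ J_a=j\text{ and }1/q_a(j)\ge y\big)\le\frac{2(1+\ln|\mathcal A|)}y.$$

*Proof.* Take independent standard exponential variables $E_1,\dots,E_d$ and put $J_a=\arg\min_iE_i/q_a(i)$. Then $J_a\sim q_a$.

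The bound is trivial for $y\le2$. For $y>2$, consider the indices $a$ with $q_a(j)\le1/y$. Each $T_a=(1-q_a(j))\min_{i\ne j}E_i/q_a(i)$ is standard exponential, and the family $(T_a)$ is independent of $E_j$. If $J_a=j$ for one of these indices, then $E_j\le(2/y)\max_aT_a$. This has probability at most $(2/y)\mathbb E\max_aT_a$, and

$$\mathbb E\max_aT_a\le\int_0^\infty\min\{1,|\mathcal A|e^{-t}\}\,dt=1+\ln|\mathcal A|.\qquad∎$$

**Proof of Lemma 3.3.** A point mass at an entity with $\sum_rp_{vr}=1$ gives $\nu\ge1$. Let $\mu$ be a maximizer and put $b_r=(\sum_v\mu_vp_{vr}^2)^{1/2}$, so that $\sum_rb_r=\sqrt\nu$. Since $b_r^2\le(k_r/k)\sum_v\mu_vp_{vr}$, Cauchy–Schwarz gives $\nu\le\sum_rk_r/k$. Also $k_r\le k$.

For an entity $v$ and $t>0$, comparing $\mu$ with $(\mu+t\delta_v)/(1+t)$ gives

$$\sum_r\sqrt{b_r^2+tp_{vr}^2}\le\sqrt{(1+t)\nu}.$$

Letting $t\downarrow0$ shows that $b_r>0$ whenever $p_{vr}>0$, and that $\sum_rp_{vr}^2/b_r\le\sqrt\nu$. Take $\lambda_r=\sqrt\nu\,b_r$. ∎

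**Proof of Lemma 4.1.** Let $\ell_w(e)$ be $1-(2y_e-1)F_w(e)/\gamma$ clipped to $[0,1]$, and let $\bar\ell_w$ be its mean over $\mathcal E$. Then $m$ times the generalization error is at most

$$Z=\sup_w\sum_{e\in\widehat{\mathcal E}}(\bar\ell_w-\ell_w(e))=\sup_w\sum_{e\in\mathcal E\setminus\widehat{\mathcal E}}(\ell_w(e)-\bar\ell_w).$$

Use the expression with $m'=\min\{m,|\mathcal E|-m\}$ terms, and let $Z'$ be its analogue for sampling with replacement. For $t>0$, $e^{tZ}$ is a convex function of the vector of sample counts. Hoeffding's comparison theorem [22, Theorem 4], in its vector form [23], says that the mean of such a function is no larger without replacement than with it. Together with McDiarmid's inequality, this gives

$$\mathbb Ee^{tZ}\le\mathbb Ee^{tZ'}\le\exp(t\,\mathbb EZ'+t^2m'/8).$$

Symmetrization and Lemma A.1 give $\mathbb EZ'\le2\mathfrak C\sqrt{m'}/\gamma$. Hence, with probability at least $1-\delta$,

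$$Z\le\sqrt{m'}\Big(2\mathfrak C/\gamma+\sqrt{\tfrac12\ln(1/\delta)}\Big).$$

Finally, $m'\le2m(1-m/|\mathcal E|)$. ∎

## B. An Exponential Moment Bound for the Encoder

### B.1. Normalization

Pad all dimensions to $d$ with zeros. Call both entities and relations *nodes*, and put

$$z_v^{(l)}=\frac{H_v^{(l)}}{\eta_ls^l}\quad(v\in\mathcal V),\qquad z_r^{(l)}=\frac{R_r^{(l)}}{x's^l}\quad(r\in\mathcal R).$$

These vectors have norm at most one.

Fix a layer $l$. Its matrices $W_0,U_0,W_r,U_r$ occupy at most $4|\mathcal R|$ *slots*, where we discard the slots of relations with $S_r=0$. Let $A_\rho$ be the matrix in slot $\rho$ divided by $s$, so that $\|A_\rho\|_F\le1$. Every node $v$ satisfies

$$z_v^{(l)}=\phi_v\Big(\sum_{\rho,y}P(v,\rho,y)\,z_y^{(l-1)}A_\rho\Big).\tag{1}$$

For an entity, $\phi_v(t)=\phi(\eta_ls^lt)/(\eta_ls^l)$, and the nonzero coefficients are

$$P(v,W_0,v)=\frac{\eta_{l-1}}{\eta_l},\qquad P(v,W_r,u)=\frac{\eta_{l-1}}{\eta_l}S_r[v,u],\qquad P(v,U_r,r)=\frac{x'}{\eta_l}\sum_uS_r[v,u].$$

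For a relation $r$, the activation is the identity and the only nonzero coefficient is $P(r,U_0,r)=1$.

Put $\bar p_{v\rho}=\sum_y|P(v,\rho,y)|$. Set $\lambda_\rho=1$ for the slots $W_0,U_0$, and give the slots $W_r,U_r$ the number $\lambda_r$ of Lemma 3.3. At an entity, the slots $W_0,W_r,U_r$ have $\bar p_{v\rho}$ at most $t_0$, $t_1p_{vr}$ and $t_2p_{vr}$ respectively, where $(t_0,t_1,t_2)=(\eta_{l-1},k\eta_{l-1},kx')/\eta_l$ sums to one. Therefore every node satisfies

$$\sum_\rho\bar p_{v\rho}\le1,\qquad\sum_\rho\frac{\bar p_{v\rho}^2}{\lambda_\rho}\le1.\tag{2}$$

Since $\sum_\rho\lambda_\rho=2+2\nu\le4\nu$, the numbers $\pi_\rho=\min\{1,L\lambda_\rho\}$ satisfy

$$\sum_\rho\pi_\rho\le4\nu_L.\tag{3}$$

### B.2. The Induction

**Proposition B.1.** Put $G=1000L\nu_L\Lambda^3$. Let $0\le l\le L$ and $c\in\mathbb R^n$. Let $v_1,\dots,v_n$ be nodes, and let $a_1,\dots,a_n$ belong to a set $\mathcal A$ with $|\mathcal A|\le4|\mathcal R|d$. Then

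$$\ln\mathbb E\sup_{w,\ \|u_a\|\le1}\exp\Big(\sum_i\sigma_ic_i\langle u_{a_i},z^{(l)}_{v_i}\rangle\Big)\le e^{5l/L}\|c\|^2+2\Lambda|\mathcal A|+lG.$$

*Proof.* For $l=0$, the supremum of the exponent is $\sum_aY_a$, where the variables $Y_a=\|\sum_{i:a_i=a}\sigma_ic_iz_{v_i}^{(0)}\|$ are independent. Put $b_a^2=\sum_{i:a_i=a}c_i^2$. Then $\mathbb EY_a\le b_a$, and McDiarmid's inequality gives $\ln\mathbb Ee^{Y_a}\le b_a+b_a^2/2\le b_a^2+1/2$. Summing over $a$ proves this case.

Let $l\ge1$ and $\varepsilon=1/L$. Denote the exponent by $X(w,u)$. It is linear in each $u_a$, so we may assume $\|u_a\|=1$. We introduce three auxiliary random objects $\omega,\xi,\omega'$. None of their laws depends on the signs.

**Step 1: sample one neuron for each $a$.** Put

$$q_a(j)=\frac{u_a[j]^2+\varepsilon/d}{1+\varepsilon}\ge\frac1{2dL},$$

and draw $(J_a)$ from the coupling of Lemma A.2. Let $M_a$ be a random rounding of $u_a[J_a]/q_a(J_a)$ to $\varepsilon\mathbb Z$. Write $\omega=(J_a,M_a)_{a\in\mathcal A}$ and $j_i=J_{a_i}$. The law of $\omega$ depends only on $u$, and

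$$X(w,u)=\mathbb E_\omega X_\omega(w),\qquad X_\omega(w)=\sum_i\sigma_ic_iM_{a_i}z^{(l)}_{v_i}[j_i].\tag{4}$$

Since $u_a[j]^2\le(1+\varepsilon)q_a(j)$, we have

$$\mathbb E\big[M_a^2\,\mathbf 1[J_a=j]\big]\le1+2\varepsilon,\qquad M_a^2\le\frac6{q_a(J_a)}\le12dL.\tag{5}$$

Each pair $(J_a,M_a)$ therefore takes at most $d(2L\sqrt{12dL}+1)\le(4dL)^{3/2}\le e^{2\Lambda}$ values. So $\omega$ lies in a set $\Omega$ that does not depend on $u$ and has $|\Omega|\le e^{2\Lambda|\mathcal A|}$.

Let $\tau_j=\max\{M_a^2:J_a=j\}$, with $\max\emptyset=0$. By (5) and Lemma A.2,

$$\mathbb E\tau_j\le6\Big(1+\int_1^{2dL}\frac{2(1+\ln|\mathcal A|)}y\,dy\Big)\le30\Lambda^2.\tag{6}$$

**Step 2: sample slots and incoming edges.** Keep each slot $\rho$ independently with probability $\pi_\rho$, and put $Z_i=\sum_{\rho\text{ kept}}\bar p_{v_i\rho}/\pi_\rho$. By (2),

$$\mathbb EZ_i^2\le1+\sum_\rho\bar p_{v_i\rho}^2\Big(\frac1{\pi_\rho}-1\Big)\le1+\varepsilon.\tag{7}$$

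If $Z_i=0$, term $i$ is omitted below. Otherwise draw a kept slot and a node $(\rho_i,y_i)$ with probabilities $|P(v_i,\rho,y)|/(\pi_\rho Z_i)$, and put $Z_i'=Z_i\operatorname{sign}P(v_i,\rho_i,y_i)$.

Let $\xi$ record all these choices. Its law does not depend on $w$, $u$ or $\omega$. For any numbers $g(\rho,y)$,

$$\mathbb E_\xi\big[Z_i'\,g(\rho_i,y_i)\big]=\sum_{\rho,y}P(v_i,\rho,y)\,g(\rho,y).\tag{8}$$

**Step 3: thin the columns.** Write column $j$ of $A_\rho$ as $\beta_{\rho j}\bar u_{\rho j}^\top$, with $\beta_{\rho j}\ge0$ and $\|\bar u_{\rho j}\|=1$. Let $\tilde\beta_{\rho j}\in[0,1]$ be an independent random rounding of $\beta_{\rho j}$ to $(dL)^{-1}\mathbb Z$. Since $\|A_\rho\|_F\le1$,

$$\sum_j\mathbb E\tilde\beta_{\rho j}^2\le1+\varepsilon.\tag{9}$$

For each kept slot $\rho$ and each $j$, retain the pair $(\rho,j)$ with probability $\theta_{\rho j}=\min\{1,L\tau_j\tilde\beta_{\rho j}^2\}$. Put $\hat\beta_{\rho j}=\tilde\beta_{\rho j}/\theta_{\rho j}$ if it is retained, and $\hat\beta_{\rho j}=0$ otherwise. Let $\omega'$ be the set of triples $(\rho,j,\tilde\beta_{\rho j})$ over the retained pairs. It is a subset of a fixed set of size at most $4|\mathcal R|d\cdot dL\le e^{2\Lambda}$, and $|\omega'|\le4|\mathcal R|d$.

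Given $w,\omega,\xi$, every kept slot $\rho$ and every $j$ with $\tau_j>0$ satisfy

$$\mathbb E\hat\beta_{\rho j}=\beta_{\rho j},\qquad\mathbb E\hat\beta_{\rho j}^2\le\mathbb E\tilde\beta_{\rho j}^2+\varepsilon/\tau_j.\tag{10}$$

Define new coefficients

$$c_i'=c_iM_{a_i}Z_i'\hat\beta_{\rho_ij_i}.$$

They are determined by $(\omega,\xi,\omega')$, and $c_i'=0$ when $\tau_{j_i}=0$. Since $M_{a_i}^2\le\tau_{j_i}$, equations (10), (5) and (9) give, for fixed $\xi$,

$$\mathbb E_{\omega,\omega'}\,c_i'^2\le c_i^2Z_i^2\Big(\sum_j\mathbb E\big[M_{a_i}^2\mathbf 1[j_i=j]\big]\,\mathbb E\tilde\beta_{\rho_ij}^2+\varepsilon\Big)\le c_i^2Z_i^2(1+4\varepsilon+2\varepsilon^2).$$

Together with (7), this gives the first inequality below. The second follows from (3), (6) and (9). For every $w$ and $u$,

$$\mathbb E\|c'\|^2\le e^{5\varepsilon}\|c\|^2,\qquad\mathbb E|\omega'|\le L\sum_{\rho,j}\pi_\rho\,\mathbb E\tau_j\,\mathbb E\tilde\beta_{\rho j}^2\le240L\nu_L\Lambda^2.\tag{11}$$

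**Step 4: contract and apply the induction hypothesis.** Define the penalties

$$\Gamma(\omega,\xi,\omega')=e^{5(l-1)\varepsilon}\|c'\|^2+4\Lambda|\omega'|+(l-1)G+1,\qquad\Gamma_\omega(w)=\mathbb E_{\xi,\omega'}\Gamma(\omega,\xi,\omega').$$

The second is a bounded function of $w$, defined for every $\omega\in\Omega$. By (11), for every $w$ and $u$,

$$\mathbb E_\omega\Gamma_\omega(w)\le e^{5l\varepsilon}\|c\|^2+lG.\tag{12}$$

We claim that each fixed $\omega\in\Omega$ satisfies

$$\mathbb E_\sigma\sup_w\exp\big(X_\omega(w)-\Gamma_\omega(w)\big)\le1.\tag{13}$$

Apply Lemma A.1 with $g_0=-\Gamma_\omega$ and $\varphi_i(t)=b\,\phi_{v_i}(t/b)$, where $b=c_iM_{a_i}$, omitting the terms with $b=0$. By (1), it suffices to prove (13) with $X_\omega$ replaced by

$$Y(w)=\sum_i\sigma_ic_iM_{a_i}\sum_{\rho,y}P(v_i,\rho,y)\,\beta_{\rho j_i}\langle\bar u_{\rho j_i},z_y^{(l-1)}\rangle.$$

By (8) and (10), $Y(w)=\mathbb E_{\xi,\omega'}Y_{\xi,\omega'}(w)$, where

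$$Y_{\xi,\omega'}(w)=\sum_i\sigma_ic_i'\langle\bar u_{\rho_ij_i},z_{y_i}^{(l-1)}\rangle.$$

Use Jensen's inequality for $\xi$, whose law does not depend on $w$. Bound the average over $\omega'$ by a sum over its possible values. This gives

$$\sup_we^{Y(w)-\Gamma_\omega(w)}\le\mathbb E_\xi\sum_{\omega'}e^{-\Gamma(\omega,\xi,\omega')}\sup_we^{Y_{\xi,\omega'}(w)}.$$

For fixed $(\xi,\omega')$, the nonzero terms of $Y_{\xi,\omega'}$ have fixed coefficients and fixed nodes, and they involve at most $|\omega'|$ unit vectors $\bar u_{\rho j}$. By the induction hypothesis, the corresponding summand has $\sigma$-expectation at most $e^{-1-2\Lambda|\omega'|}$. Finally,

$$\sum_{\omega'}e^{-1-2\Lambda|\omega'|}\le e^{-1}(1+e^{-2\Lambda})^{e^{2\Lambda}}\le1.$$

This proves (13).

By (4) and (12), for all signs and all $w,u$,

$$X(w,u)-e^{5l\varepsilon}\|c\|^2-lG\le\max_{\omega\in\Omega}\big(X_\omega(w)-\Gamma_\omega(w)\big).$$

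Exponentiate, take the supremum, and sum (13) over $\Omega$. Since $|\Omega|\le e^{2\Lambda|\mathcal A|}$, the induction is complete. ∎

## C. Proof of Theorem 4.2

Write $z=z^{(L)}$ and fix triplets $e_i=(h_i,r_i,t_i)$, $i\le n$, with $r_i\in\mathcal R_0$. Let $\mathcal D$ be the class of functions

$$D(h,r,t)=\|z_hQ_r+z_rQ_r'+z_tQ_r''\|,\qquad\|Q_r\|_F+\|Q_r'\|_F+\|Q_r''\|_F\le1,$$

where the encoder weights and the $d\times d$ matrices $Q_r,Q_r',Q_r''$ all vary. We first prove

$$\mathbb E\sup_{D\in\mathcal D}\sum_i\sigma_iD(e_i)\le C\sqrt{n\mathcal K}.\tag{14}$$

**The distance class.** Let $g$ be a standard Gaussian vector, so that $\mathbb E|\langle g,y\rangle|=\sqrt{2/\pi}\,\|y\|$. For $r\in\mathcal R_0$, put

$$N_r=1+\big\lfloor\|gQ_r^\top\|+\|gQ_r'^\top\|+\|gQ_r''^\top\|\big\rfloor.$$

Minkowski's inequality gives $\mathbb EN_r^2\le4$. The vectors $u_r=gQ_r^\top/N_r$, $u_r'=gQ_r'^\top/N_r$ and $u_r''=gQ_r''^\top/N_r$ lie in the unit ball. For $b>0$, the quantity $b\sqrt{2/\pi}\sum_i\sigma_iD(e_i)$ is the mean over $g$ of

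$$X_N=b\sum_i\sigma_iN_{r_i}\big|\langle u_{r_i},z_{h_i}\rangle+\langle u'_{r_i},z_{r_i}\rangle+\langle u''_{r_i},z_{t_i}\rangle\big|.$$

Now fix a vector $N$ of positive integers, and let the encoder weights and the unit-ball vectors vary freely. Remove the absolute values by Lemma A.1, use $e^{X+X'+X''}\le\frac13(e^{3X}+e^{3X'}+e^{3X''})$, and apply Proposition B.1 with $\mathcal A=\mathcal R_0$. This yields $\mathbb E\sup e^{X_N-\Gamma_N}\le e^{-\sum_rN_r}$, where

$$\Gamma_N=9e^5b^2\sum_iN_{r_i}^2+2\Lambda|\mathcal R_0|+LG+\sum_rN_r.$$

The numbers $e^{-\sum_rN_r}$ sum to at most one over all $N$. Bounding the mean over $g$ of $X_N-\Gamma_N$ by its supremum, and using $\mathbb EN_r^2\le4$, we obtain

$$\ln\mathbb E\exp\Big(b\sqrt{2/\pi}\,\sup_D\sum_i\sigma_iD(e_i)\Big)\le36e^5b^2n+(2\Lambda+2)|\mathcal R_0|+LG.$$

Jensen's inequality with $b=\sqrt{\mathcal K/n}$ proves (14).

**The TD decoder.** Each function $-f_w(\cdot)[j]/B$ belongs to $\mathcal D$. Applying (14) to both labels gives $\mathfrak C\le CB\sqrt{\mathcal K}$.

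**The SM decoder.** Each score has the form $B\,z_hU_rz_t^\top$ with $\|U_r\|_F\le1$. Take a singular value decomposition $U_r=\sum_j\beta_ja_j^\top b_j$, and put $K=\lceil\frac12\log_2d\rceil$. For $0\le i<K$, let block $i$ contain the singular values in $(2^{-i-1},2^{-i}]$. Let block $K$ contain the rest.

Fix a block $i$ and put $\theta=2^{-i}$. Let $Q$ and $Q''$ have columns $\sqrt{\theta\beta_j}\,a_j^\top$ and $\sqrt{\theta\beta_j}\,b_j^\top$ for $j$ in the block, and zero columns elsewhere. Both have operator norm at most $\theta$. Their squared Frobenius norms equal $\theta\sum_j\beta_j$, summed over the block. This is at most $2\sum_j\beta_j^2\le2$ if $i<K$, and at most $d\theta^2\le1$ if $i=K$.

The contribution of the block to $z_hU_rz_t^\top$ is

$$\frac{\|z_hQ+z_tQ''\|^2-\|z_hQ-z_tQ''\|^2}{4\theta}.$$

Carry out this decomposition for every $r$. Each of the two norms is then a function in $3\mathcal D$ with values in $[0,2\theta]$. On that interval, $y^2/(4\theta)$ agrees with the 1-Lipschitz function $\min\{|y|,2\theta\}^2/(4\theta)$. By Lemma A.1 and (14), the block contributes at most $C\sqrt{n\mathcal K}$ to the expected supremum. There are $K+1\le C\Lambda$ blocks and two labels, so $\mathfrak C\le CB\Lambda\sqrt{\mathcal K}$. ∎

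## D. Proofs of the Lower Bounds

In the mean setting, $k=1$ and $\eta_L=2^{L+1}-1$. All pre-activations in this appendix are nonnegative, so the constructions scale with $s$ and we may take $s=1$. Then $B<2^{L+2}$ for TD and $B<4^{L+1}$ for SM.

Matrices that are not mentioned are zero. A *doubling layer* has $W_0=W_r=\mathbf e_1^\top\mathbf e_1$ for all $r$.

**Proof of Theorem 4.3.** Choose $\alpha_r,\theta_r\in\{0,1\}$ and put $a(v)=\sum_rp_{vr}\alpha_r$.

Suppose first that $L\ge2$. In layer 1, take $U_r=X_{\rm rel}[r,:]^\top\mathbf e_1$, so that every entity has representation $\mathbf e_1$. Make layers $2,\dots,L-1$ doubling layers. In layer $L$, take $W_r=\mathbf e_1^\top(\alpha_r\mathbf e_1+\mathbf e_2)/\sqrt2$. Then

$$H_v^{(L)}=2^{L-2}\big(a(v)\mathbf e_1+\mathbf e_2\big)/\sqrt2.$$

For $L=1$, the choice $U_r=X_{\rm rel}[r,:]^\top(\alpha_r\mathbf e_1+\mathbf e_2)/\sqrt8$ gives the same formula.

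For TD, take $\overline W_r^{\langle0\rangle}=\theta_r\mathbf e_1^\top\mathbf e_1$. For SM, take $\overline U_r^{\langle1\rangle}=\theta_r\mathbf e_1^\top\mathbf e_2$. In both cases $F_w(h,r,t)=B_0\theta_ra(h)$ for a constant $B_0\ge B/128$.

Set all $\theta_r=1$ and optimize over $\alpha$. By Khintchine's inequality,

$$\mathbb E\sup_w\sum_i\sigma_iF_w(e_i)\ge\frac{B_0}2\sum_r\mathbb E\Big|\sum_i\sigma_ip_{h_ir}\Big|\ge\frac{B_0}{\sqrt8}\sum_r\Big(\sum_ip_{h_ir}^2\Big)^{1/2}.$$

Letting the empirical distribution of the heads approach a maximizer in Definition 3.2 gives $\mathfrak C\ge B_0\sqrt{\nu/8}$.

Next set all $\alpha_r=1$, take one triplet for each relation in $\mathcal R_0$, and optimize over $\theta$. This gives $\mathfrak C\ge B_0\sqrt{|\mathcal R_0|}/2$. The larger of the two bounds is at least $B_0\sqrt{|\mathcal R_0|+\nu}/4$. ∎

**Proof of Theorem 4.4.** Put $n=\nu D$ and $q=m/n$. Split the relations into $\nu$ nonempty groups, and give every relation the scalar feature 1. For each group $g$ and each $j\in[D]$, create an entity $h_{gj}$ in group $g$ with feature $\mathbf e_j$. Create entities $t_1,\dots,t_{2q}$ in group 1 with feature $\mathbf e_{D+1}$.

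Give each entity one self-loop for each relation of its group, and use mean aggregation. The sum in Definition 3.2 is then $\sum_g\sqrt{\mu(\text{group }g)}$, so the effective number is $\nu$. Fix a relation $r_0$, and let $\mathcal E$ consist of all triplets $(h_{gj},r_0,t_i)$, labeled true. They form $n$ blocks of size $2q$, one for each head.

Choose $\alpha_{gj}\in\{0,1\}$. For $r$ in group $g$, take

$$W_r^{(1)}=\Big(\frac1{\sqrt{2D}}\sum_j\alpha_{gj}\mathbf e_j+\frac1{\sqrt2}\mathbf e_{D+1}\Big)^\top\mathbf e_1,$$

and make the later layers doubling layers. Take $\overline W_{r_0}^{\langle0\rangle}=\mathbf e_1^\top\mathbf e_1$ for TD and $\overline U_{r_0}^{\langle1\rangle}=\mathbf e_1^\top\mathbf e_1$ for SM. On block $(g,j)$, the value of $F_w$ is $2^{L-1}\alpha_{gj}/\sqrt{2D}$ for TD and $4^{L-1}\alpha_{gj}/(2\sqrt D)$ for SM. It exceeds $\gamma$ when $\alpha_{gj}=1$ and is zero otherwise.

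Let $m_{gj}$ be the number of training triplets in block $(g,j)$. Set $\alpha_{gj}=0$ exactly when $m_{gj}<q$. The generalization error is then $\frac1m\sum_{g,j}(q-m_{gj})_+$.

We can generate $\widehat{\mathcal E}$ by pairing the elements of $\mathcal E$ uniformly at random and choosing one element from each pair. Let $T$ be the number of pairs with exactly one element in a given block. Then $T\le2q$ and $\mathbb ET=2q(2m-2q)/(2m-1)\ge q$, so $\mathbb E\sqrt T\ge\sqrt{q/2}$. Given the pairing, $m_{gj}-q$ is half a sum of $T$ independent signs. Khintchine's inequality gives

$$\mathbb E(q-m_{gj})_+\ge\tfrac14\,\mathbb E\sqrt{T/2}\ge\sqrt q/8.$$

The expected error is therefore at least $\frac18\sqrt{\nu D/m}$, which is the stated bound. ∎

**Proof of Corollary 4.5.** The first estimate combines Theorems 4.2 and 4.3.

A tied layer has four slots. Giving each of them $\lambda_\rho=1$ satisfies (2), and satisfies (3) with $\nu_L$ replaced by 1. Appendices B and C then give the upper bound on $\mathfrak C_{\rm tied}$.

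When the relation features are equal, the encoder with all $\alpha_r=1$ in the proof of Theorem 4.3 is tied. Hence $\mathfrak C_{\rm tied}\ge B\sqrt{|\mathcal R_0|}/256$. ∎

## E. Proofs of the Counterexamples

As before, matrices that are not mentioned are zero. Both constructions use the TD decoder with $\overline W^{\langle0\rangle}=\mathbf e_1^\top\mathbf e_1$, so $F_w$ is the absolute value of the first coordinate of the head representation.

**Proof of Theorem 5.1.**

*The code.* Let $t\ge2$ be a power of two, and put $Q=t^A$ and $q=Q-1$. The polynomials on $\mathbb F_Q^t$ of total degree at most $Q-2$ form a space of functions of dimension

$$\binom{Q-2+t}t\ge(Q/t)^t=(Q^t)^{1-1/A}.$$

Choose a set $I\subseteq\mathbb F_Q^t$, of size equal to this dimension, on which these polynomials take arbitrary values.

Each such polynomial $g$ sums to zero on every line, because $\sum_{u\in\mathbb F_Q}u^i=0$ for $0\le i\le Q-2$. Put $\alpha_y=\operatorname{Tr}g(y)\in\{0,1\}$, where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. The bits $(\alpha_a)_{a\in I}$ can be prescribed arbitrarily, and $\alpha$ has an even sum on every line.

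*The graph.* Let $\mathcal R=\mathbb F_Q^t\cup\{r_0\}$, and let all features equal 1. There are three kinds of entities:

- A source $o$ has a self-loop of relation $r_0$.
- For each $a\in I$ and each line $\ell\ni a$, an entity $(a,\ell)$ receives one edge from $o$ of each relation $y\in\ell\setminus\{a\}$.
- For each $a\in I$, an entity $h_a$ receives one edge of relation $r_0$ from each entity $(a,\ell)$.

Use mean aggregation, and consider the triplets $(h_a,r_0,o)$ for $a\in I$. The lines through $a$ partition the other points of $\mathbb F_Q^t$. A walk from $h_a$ therefore uses $r_0$ and then a uniformly random relation in $\mathbb F_Q^t\setminus\{a\}$. A walk from $o$ uses only $r_0$. This proves property 1.

*The weights.* In layer 1, take

$$W_y=\frac{\alpha_y}{\sqrt q}(1,\dots,1),\qquad W_0=-\frac1{q^{3/2}}(0,1,\dots,q-1).$$

Both have norm at most one. With $n=\sum_{y\in\ell\setminus\{a\}}\alpha_y$, the entity $(a,\ell)$ gets the coordinates $(n-j)_+/q^{3/2}$ for $j=0,\dots,q-1$.

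Put $\kappa_0=1$ and $\kappa_j=2(-1)^j$ for $1\le j<q$. The function $n\mapsto\sum_j\kappa_j(n-j)_+$ vanishes at zero and has slope $(-1)^j$ on $[j,j+1]$. At our integer $n$ it therefore equals $n\bmod2$, which is $\alpha_a$.

In layer 2, take $W_{r_0}=\kappa^\top\mathbf e_1/(2\sqrt q)$, which has norm at most one. Then

$$F_w(h_a,r_0,o)=\frac{\alpha_a}{2q^2}.$$

Since $q<t^A\le(\log_2|\mathcal R|)^A$, property 2 and the bound on $d$ follow. ∎

**Proof of Proposition 5.2.** By comparing volumes, the unit ball of $\mathbb R^n$ contains $2^n$ points at mutual distance at least $1/2$, one of which is the origin. Put $b=\lceil\log_2D\rceil$. Choose such separated points $a_1,\dots,a_D\in\mathbb R^b$, and such points $y_T\in\mathbb R^D$ for $T\subseteq[D]$ with $y_\emptyset=0$.

The points $z_{j,T}=(a_j/\sqrt b,\ y_T)$ are at mutual distance at least $\Delta=1/(2\sqrt b)$. Define

$$\phi(z)=\max_{(j,T):\,j\in T}\big(\Delta-\|z-z_{j,T}\|\big)_+\,\mathbf e_1.$$

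This map is 1-Lipschitz, vanishes at the origin, and satisfies $\phi(z_{j,T})=\Delta\,\mathbf 1[j\in T]\,\mathbf e_1$.

For each $r\in\mathcal R$ and $j\in[D]$, create an entity $(r,j)$ with feature $a_j$ and one self-loop of relation $r$. Let the relation features equal 1, and take $s=x=x'=1$, so that $B=7$.

Given arbitrary sets $T_r\subseteq[D]$, take $W_r=[\,I_b/\sqrt b\ \ 0\,]$ and $U_r=(0,y_{T_r})$. The pre-activation at $(r,j)$ is $z_{j,T_r}$. A triplet with this head therefore has $F_w=\Delta\,\mathbf 1[j\in T_r]$. Thus $|\mathcal R|D$ triplets are $\gamma$-shattered for every $\gamma<\Delta$, and $\mathfrak C\ge\Delta\sqrt{|\mathcal R|D}/2$. ∎
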